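# Short Proofs of Big-M Bounds for Power Flow Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mastin, Hofgard, and Watson showed that interdiction of branches, buses, and generators in the direct current optimal power flow model has an exact mixed-integer formulation with explicit big-$M$ values. We give a short, self-contained proof under their assumptions: positive reactances and capacities, and nonnegative demands and generation limits. The proof tests the dual constraints against a transfer of one unit of power between two buses. It handles islanding and phase angle bounds in a single argument, and its big-$M$ values are never larger than the original ones. We also reprove their two tight lower bounds on the smallest eigenvalue of a grounded Laplacian of a connected graph. The first follows from the triangle inequality for angles, and the second from the Cauchy–Schwarz inequality.

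**Keywords:** interdiction, optimal power flow, big-$M$, grounded Laplacian

## 1 Introduction

In power flow interdiction, an attacker removes a limited number of grid components, and an operator then redispatches what remains. Under the direct current optimal power flow (DCOPF) model, the operator solves a linear program. Passing to its dual gives a single maximization problem containing products of binary and dual variables. A big-$M$ linearization of these products is exact if, for every attack, some optimal dual solution respects the chosen constants.

Mastin, Hofgard, and Watson [1] found such constants for networks with positive reactances and capacities and with nonnegative demands and generation limits. Their proof uses a case analysis based on complementary slackness, projection matrices built from grounded incidence matrices, and several auxiliary optimization problems. Phase angle bounds require a second pass. They also develop a spectral route, based on a tight eigenvalue bound for grounded Laplacians.

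We prove the big-$M$ result, under the same assumptions, from two elementary lemmas and one identity. The constants improve as well. For example, without phase angle bounds, the bound on the flow conservation duals becomes $1+R'/F_{\min}$. Here $F_{\min}$ is the smallest branch capacity, and $R'$ is the load parameter of [1], which equals total demand when minimum generation levels are zero. We then prove both eigenvalue theorems of [1] without computing a spectrum or quoting an extremal result. The experiments in [1] and its extensions to other power flow models are not revisited.

Section 2 discusses earlier work and the sources of the ideas used here. Section 3 states the model and proves the big-$M$ bounds. Section 4, which can be read independently, proves the eigenvalue bounds. Section 5 concludes.

## 2 Literature Review

Provable big-$M$ values for branch interdiction were given by Bienstock and Verma [2] and by Mastin et al. [3], and [1] builds on both. Johnson and Dey [4] show that the dual variables can be bounded by one when Ohm's law is dropped. We keep two ideas from [1]: nonnegativity of the optimal value limits the capacity duals, and the flow conservation duals can be shifted on each island. Lemma 1 obtains both from one formula.

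Writing a difference of nodal prices as a combination of congestion prices, weighted by transfer factors, is standard in electricity pricing [5]. Baker and Gangammanavar [6] interpret the dual as a circuit and apply superposition to it. Identity (6) below is a version of this decomposition. The facts about unit currents in Lemma 2 are classical [7]. One of them, that transfer factors have magnitude at most one, is used in [1] for the phase angle term. Applying it to the capacity terms too is what removes the projections and the spectral estimates from the argument.

The first eigenvalue bound is proved in [1] by gluing two copies of the graph and quoting Fiedler's theorem on algebraic connectivity [8]. It belongs to the family of discrete Faber–Krahn inequalities [9, 10]. Berkolaiko et al. [11] prove Fiedler's theorem by sorting the vertices and rewiring the graph into a path. For a closely related Dirichlet problem, He and Yu [12] use a simpler reduction: they keep a path to a vertex of maximum value and assign that value to all remaining vertices. We borrow their step, together with the reflection used in [1].

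After such a reduction, one still needs the smallest eigenvalue of the comparison graph. For a path, this is a discrete Wirtinger inequality of Fan, Taussky, and Todd [13]. It can be obtained by finding all eigenvalues from a recurrence [1, Lemma 16]. The periodic version has also been proved from the normal form of a shift operator [14]. We use only the fact that a spherical path between antipodal points has length at least $\pi$. This device is familiar from proofs of Fenchel's theorem on total curvature, and we claim no priority for it.

## 3 DCOPF Model

Let $B$, $L$, and $G$ be the sets of buses, branches, and generators, with $L\neq\emptyset$. Branch $l$ joins distinct buses $o(l)$ and $d(l)$, and has reactance $X_l>0$ and capacity $F_l>0$. Parallel branches are allowed. Generator $g$ sits at bus $b(g)$ and has limits $0\le P_g^-\le P_g^+$. Bus $b$ has demand $R_b\ge0$ and generator set $G_b$. Put

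$$
V_b=\sum_{g\in G_b}P_g^+,\qquad
R'=\sum_{b\in B}\max\Big(R_b,\sum_{g\in G_b}P_g^-\Big),\qquad
F_{\min}=\min_{l\in L}F_l,\qquad
X_\Sigma=\sum_{l\in L}X_l .
$$

Phase angles are bounded in magnitude by $T\in(0,\infty]$. If $T=\infty$, the dual variables $\chi^\pm$ below are fixed at zero, their objective terms are omitted, and $1/T=0$.

An attack is described by binary variables $s_b,s_l,s_g$, with zero marking an attacked component. At most $k$ of them may be zero, although this restriction plays no role in the proof. A branch *survives* if $s'_l:=s_ls_{o(l)}s_{d(l)}$ equals one, and a generator survives if $s'_g:=s_gs_{b(g)}$ equals one. An *island* is a connected component, possibly a single bus, of the graph formed by $B$ and the surviving branches.

For $f\in\mathbb R^L$, let $(\operatorname{div}f)_b=\sum_{o(l)=b}f_l-\sum_{d(l)=b}f_l$ be the net outflow at $b$. Collecting terms by bus gives, for every $u\in\mathbb R^B$,

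$$
\sum_{l}f_l\,(u_{o(l)}-u_{d(l)})=\sum_b u_b\,(\operatorname{div}f)_b. \tag{1}
$$

Given an attack, the operator minimizes load shed $r$ plus overgeneration $v$. Each constraint below holds for all relevant indices and is listed with its multipliers.

**(DCOPF-Primal)**

$$
\begin{aligned}
\min\quad&\sum_b(r_b+v_b)\\
\text{s.t.}\quad
&s'_l(\theta_{o(l)}-\theta_{d(l)}-X_lf_l)=0, &&(\mu_l)\\
&\sum_{g\in G_b}s'_gp_g-(\operatorname{div}(s'f))_b+r_b-v_b=R_b, &&(\lambda_b)\\
&P_g^-\le p_g\le P_g^+,\quad |f_l|\le F_l,\quad|\theta_b|\le T, &&(\gamma_g^\pm,\ \phi_l^\pm,\ \chi_b^\pm)\\
&0\le r_b\le R_b,\quad 0\le v_b\le V_b. &&(\alpha_b,\ \beta_b)
\end{aligned}
$$

To state the dual, write $\bar\mu_l=s'_l\mu_l$, $\phi=\phi^+-\phi^-$, $\chi=\chi^+-\chi^-$, and

$$
C=\sum_lF_l(\phi_l^++\phi_l^-)+T\sum_b(\chi_b^++\chi_b^-).
$$

**(DCOPF-DR)**

$$
\begin{aligned}
\max\quad&\sum_b\big(R_b(\lambda_b-\alpha_b)-V_b\beta_b\big)+\sum_g\big(P_g^-\gamma_g^--P_g^+\gamma_g^+\big)-C\\
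\text{s.t.}\quad
&\operatorname{div}\bar\mu=\chi, &&\text{(2a)}\\
&s'_l(\lambda_{d(l)}-\lambda_{o(l)}-X_l\bar\mu_l)=\phi_l, &&\text{(2b)}\\
&s'_g\lambda_{b(g)}=\gamma_g^+-\gamma_g^-, &&\text{(2c)}\\
&-1-\beta_b\le\lambda_b\le1+\alpha_b, &&\text{(2d)}\\
&\alpha,\beta,\gamma^\pm,\phi^\pm,\chi^\pm\ge0.
\end{aligned}
$$

The primal is feasible: take $f=0$, $\theta=0$, $p=P^-$, $r=R$, and $v_b=\sum_{g\in G_b}s'_gP_g^-$. Its objective is nonnegative. By linear programming duality, the dual therefore has an optimal solution of nonnegative value for every attack.

**Lemma 1** *For every attack, (DCOPF-DR) has an optimal solution such that $C\le R'$ and every island $K$ satisfies $\min_{b\in K}\lambda_b\le1$ and $\max_{b\in K}\lambda_b\ge-1$.*

*Proof* The variables $\alpha,\beta,\gamma^\pm$ are constrained only by their signs and by (2c)–(2d). Maximizing over them turns the objective into $\sum_bh_b(\lambda_b)-C$, where

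$$
h_b(z)=R_b\min(z,1)-V_b\max(-1-z,0)-\sum_{g\in G_b}s'_g\max(P_g^-z,\,P_g^+z).
$$

This function is nonincreasing on $[1,\infty)$. It is nondecreasing on $(-\infty,-1]$, because $V_b\ge\sum_{g\in G_b}P_g^-$. It is at most $R_b$ on $[0,1]$ and at most $\sum_{g\in G_b}P_g^-$ on $[-1,0]$. Hence $\sum_bh_b(\lambda_b)\le R'$ for all $\lambda$. Since the optimal value is nonnegative, every optimal solution has $C\le R'$.

If $\lambda>1$ throughout an island, lower it there by a constant until its minimum is $1$. If $\lambda<-1$ throughout an island, raise it until its maximum is $-1$. These shifts preserve (2a), (2b), and $C$, and they decrease no $h_b(\lambda_b)$. So they preserve optimality. $\square$

The next lemma describes a transfer of one unit of power, ignoring capacities. We write $e_i$ for a standard basis vector.

**Lemma 2** *Let $i\ne j$ be buses of an island $K$. There are $\theta\in\mathbb R^B$ and $f\in\mathbb R^L$, both zero outside $K$, such that $\operatorname{div}f=e_i-e_j$ and $X_tf_t=\theta_{o(t)}-\theta_{d(t)}$ on every branch $t$ of $K$. They can be chosen so that, with $\delta=\theta_i-\theta_j$,*

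$$
0<\delta\le X_\Sigma,\qquad |\theta_b|\le\delta/2\quad(b\in B),\qquad |f_t|\le\min(1,\delta/X_t)\quad(t\in L).
$$

*Proof* On $K$, the map $\theta\mapsto\operatorname{div}f$ is the Laplacian with weights $1/X_t$. It is symmetric and its kernel consists of the constants, so $e_i-e_j$ lies in its range. This gives a solution $\theta$, which is necessarily nonconstant.

For $\min_K\theta<\tau\le\max_K\theta$, let $S=\{b\in K:\theta_b\ge\tau\}$. At least one branch of $K$ joins $S$ to its complement, and every such branch carries positive flow out of $S$. The total outflow is $\sum_{b\in S}(e_i-e_j)_b$. Being positive, it equals one, with $i\in S$ and $j\notin S$.

Every branch with nonzero flow leaves some such $S$, so $|f_t|\le1$. Since $\tau$ was arbitrary, $\theta$ is largest at $i$ and smallest at $j$. Thus $\delta>0$ and $X_t|f_t|\le\delta$, and adding a constant on $K$ gives $|\theta_b|\le\delta/2$. Finally, summing $X_t|f_t|\le X_t$ along a path from $i$ to $j$ gives $\delta\le X_\Sigma$. $\square$

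The linearized formulation **(DCOPF-LDR)** of [1] maximizes over the attack and the dual variables together. It encodes the binary products $s'_l,s'_g$ by the usual exact linear inequalities and treats $\bar\mu$ as a variable. With

$$
\eta_l=\lambda_{d(l)}-\lambda_{o(l)}-X_l\bar\mu_l,\qquad\bar\eta_l=\phi_l,\qquad\bar\lambda_g=\gamma_g^+-\gamma_g^-,
$$

it replaces (2b), (2c), and $\bar\mu_l=s'_l\mu_l$ by

$$
\begin{gathered}
|\bar\eta_l|\le M_ls'_l,\qquad|\bar\eta_l-\eta_l|\le N_l(1-s'_l),\qquad|\bar\mu_l|\le U_ls'_l,\\
|\bar\lambda_g|\le W_gs'_g,\qquad|\bar\lambda_g-\lambda_{b(g)}|\le W_g(1-s'_g).
\end{gathered}\tag{3}
$$

**Theorem 1** *Under the assumptions of this section, for every attack (DCOPF-DR) has an optimal solution with $\phi_l^\pm\le R'/F_l$, $\chi_b^\pm\le R'/T$, and*

$$
|\lambda_b|\le\Lambda:=1+R'\max\Big\{\frac1{F_{\min}},\ \frac{X_\Sigma}{2T}\Big\},\tag{4}
$$

$$
|\bar\mu_l|\le U_l:=R'\max\Big\{\max_{t\in L}\frac1{F_t\max(X_l,X_t)},\ \frac1{2T}\Big\},\tag{5}
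$$

*for all buses $b$ and branches $l$. With these $U_l$ and with $M_l=R'/F_l$, $N_l=2\Lambda$, and $W_g=\Lambda$, or with any larger values, (DCOPF-LDR) has the same optimal value and the same optimal attacks as the bilevel problem.*

*Proof* Take the solution from Lemma 1. The bounds on $\phi^\pm$ and $\chi^\pm$ follow from $C\le R'$.

Let $i\neq j$ lie in one island, and take $\theta,f$ from Lemma 2. Multiply (2b) for branch $t$ by $f_t$, and sum over the island. By (1), the terms in $\lambda$ add up to $\lambda_j-\lambda_i$. By (1) and (2a),

$$
\sum_tX_tf_t\bar\mu_t=\sum_t\bar\mu_t(\theta_{o(t)}-\theta_{d(t)})=\sum_b\theta_b\chi_b.
$$

Therefore

$$
\lambda_j-\lambda_i=\sum_tf_t\phi_t+\sum_b\theta_b\chi_b.\tag{6}
$$

Also, $C\le R'$ implies that, for every $y\in\mathbb R^L$,

$$
\Big|\sum_ty_t\phi_t+\sum_b\theta_b\chi_b\Big|\le R'\max\Big\{\max_t\frac{|y_t|}{F_t},\ \frac{\delta}{2T}\Big\}.\tag{7}
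$$

Taking $y=f$ shows that $\lambda$ varies by at most $\Lambda-1$ on each island. Its minimum there is at most $1$ and its maximum is at least $-1$, which proves (4).

If $l$ does not survive, then $\bar\mu_l=0$. Otherwise take $i=o(l)$, $j=d(l)$, and $y=f-e_l$. By (2b) and (6), the left side of (7) is $X_l|\bar\mu_l|$. Here $\delta=X_lf_l$, so $0<f_l\le1$ and $\delta\le X_l$. It follows that $|y_t|\le\min(1,X_l/X_t)$ for every $t$, including $t=l$. Dividing (7) by $X_l$ proves (5).

For a fixed attack, the constraints (3) imply the ones they replace, so (DCOPF-LDR) cannot exceed the dual optimum. Conversely, our solution satisfies (3). The only bound not yet checked concerns a branch that does not survive, where $|\bar\eta_l-\eta_l|=|\lambda_{d(l)}-\lambda_{o(l)}|\le2\Lambda$. Thus (DCOPF-LDR) assigns the correct value to every attack. $\square$

To compare the constants with those of [1], put $n=|B|$ and

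$$
\kappa=\max_t\frac1{F_t\sqrt{X_t}},\qquad X_{\max}=\max_tX_t,\qquad\rho_n=\sqrt{2\Big(1-\cos\frac\pi{2n-1}\Big)}\le1 .
$$

The bounds on $\phi^\pm$ and $\chi^\pm$ are those of [1, Lemmas 2 and 9]. Theorem 1 implies the remaining big-$M$ bounds as follows.

| Quantity | Bound in [1] | Why Theorem 1 implies it |
|---|---|---|
| $\bar\mu_l$ | $R'\kappa/\sqrt{X_l}+R'/T$ (Lemmas 3, 10) | $\max(X_l,X_t)\ge\sqrt{X_lX_t}$ |
| $\lambda_b$, for $T=\infty$ | $1+R'\kappa\sqrt{X_\Sigma}$ (Lemma 6) | $1/F_{\min}\le\kappa\sqrt{X_{\max}}\le\kappa\sqrt{X_\Sigma}$ |
| $\lambda_b$, for $T=\infty$ | $1+R'\kappa\sqrt{X_{\max}}/\rho_n$ (Lemma 14) | $1/F_{\min}\le\kappa\sqrt{X_{\max}}$ and $\rho_n\le1$ |
| $\bar\eta_l-\eta_l$, for $T=\infty$ | $2+R'\kappa(\sqrt{X_l}+2\sqrt{X_\Sigma})$ (Lemma 7) | $2\Lambda\le2+2R'\kappa\sqrt{X_\Sigma}$ |

For finite $T$, the bounds on $\lambda_b$ and $\bar\eta_l-\eta_l$ are left implicit in [1], and Theorem 1 supplies explicit ones.

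**Remark 1** For $T=\infty$, the coefficient of $R'/F_{\min}$ in (4) cannot be reduced. Take three buses and no attack, with demand $R>3$ at bus 2 and a generator with range $[0,R]$ at bus 1. Give the branches $(1,2),(1,3),(3,2)$ reactances $1,1,R-3$ and capacities $R,1,R$. Branch $(1,3)$ carries a fraction $1/(R-1)$ of the delivered power, so the optimum delivers $R-1$.

Complementary slackness forces $\lambda_1=0$, $\lambda_2=1$, and $\phi_{12}=\phi_{32}=0$. Then (2a) and (2b) give $\bar\mu_{12}=1$, $\bar\mu_{32}=-1$, and $\lambda_3=R-2$ in every optimal dual solution. Here $R'/F_{\min}=R$, which can be arbitrarily large.

## 4 Spectral Bounds for Grounded Laplacians

Theorem 1 needs no eigenvalue estimates, but the two estimates in [1] are of independent interest. Let $(V,E)$ be a connected graph on $n\ge2$ vertices, and fix a vertex $v$. Deleting the row and column of $v$ from the Laplacian gives the grounded Laplacian $\tilde L$. Its smallest eigenvalue is

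$$
\nu_{\min}(\tilde L)=\min\Big\{\frac{\mathcal E(x)}{\|x\|^2}:\ 0\ne x\in\mathbb R^V,\ x_v=0\Big\},
\qquad
\mathcal E(x)=\sum_{\{u,w\}\in E}(x_u-x_w)^2,
$$

where $\|\cdot\|$ is the Euclidean norm.

**Theorem 2** ([1, Theorem 1]) *Every grounded Laplacian of a connected graph on $n\ge2$ vertices satisfies*

$$
\nu_{\min}(\tilde L)\ge2\Big(1-\cos\frac\pi{2n-1}\Big).
$$

*Proof* Let $x\ne0$ with $x_v=0$. Choose a path from $v$ to a vertex where $|x|$ is largest, and let $0=a_0,a_1,\dots,a_m$ be the values of $x$ along it. List these values out and back, pausing at the far end:

$$
y=(0,\ a_1,\dots,a_{m-1},\ \underbrace{a_m,\dots,a_m}_{2(n-m)},\ a_{m-1},\dots,a_1)\in\mathbb R^{2n-1}.
$$

Let $S$ be the orthogonal map $(z_1,\dots,z_{2n-1})\mapsto(z_2,\dots,z_{2n-1},-z_1)$. Since $|a_m|=\max|x|$ and the path repeats no edge,

$$
\|y\|^2\ge2\|x\|^2,\qquad\|Sy-y\|^2=2\sum_{i=1}^m(a_i-a_{i-1})^2\le2\,\mathcal E(x).
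$$

Consecutive vectors in the sequence $y,\ Sy,\ \dots,\ S^{2n-1}y=-y$ all make the same angle $\omega\in[0,\pi]$. The triangle inequality for angles gives $(2n-1)\omega\ge\pi$. Hence

$$
\mathcal E(x)\ge\tfrac12\|Sy-y\|^2=(1-\cos\omega)\|y\|^2\ge2\Big(1-\cos\frac\pi{2n-1}\Big)\|x\|^2.\qquad\square
$$

**Remark 2** Equality holds for the path $0,1,\dots,n-1$ grounded at $0$. Indeed, $x_j=\sin\frac{j\pi}{2n-1}$ satisfies $x_0=0$, $x_n=x_{n-1}$, and $2x_j-x_{j-1}-x_{j+1}=\rho_n^2x_j$. It therefore gives an eigenvector with eigenvalue $\rho_n^2$.

The same lower bound holds for the grounded signless Laplacian [1, Lemma 18], because its quadratic form satisfies $\sum_{\{u,w\}\in E}(x_u+x_w)^2\ge\mathcal E(|x|)$.

The second estimate uses the algebraic connectivity $\alpha$, the second smallest eigenvalue of the Laplacian. In [1] it is stated for singular values of incidence matrices, which are the square roots of these eigenvalues. It is proved there with the matrix tree theorem and interlacing, but a routine Rayleigh quotient argument suffices.

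**Theorem 3** ([1, Theorem 2]) *Every grounded Laplacian of a connected graph on $n\ge2$ vertices satisfies $\nu_{\min}(\tilde L)\ge\alpha/n$.*

*Proof* If $x_v=0$, the Cauchy–Schwarz inequality gives $(\sum_ux_u)^2\le(n-1)\|x\|^2$. Subtracting the mean from $x$ leaves $\mathcal E(x)$ unchanged and produces a vector orthogonal to the constants. Thus

$$
\mathcal E(x)\ge\alpha\Big(\|x\|^2-\frac1n\Big(\sum_ux_u\Big)^2\Big)\ge\frac\alpha n\|x\|^2.\qquad\square
$$

## 5 Conclusion

Under the assumptions of Section 3, valid big-$M$ values for DCOPF interdiction rest on two facts. The capacity and phase angle duals have total cost at most $R'$, and a unit transfer places at most one unit of flow on any branch. Identity (6) combines them and recovers the big-$M$ bounds of [1], with constants that are no larger. The two grounded Laplacian bounds have separate proofs of a few lines each. We have not tested how the smaller constants affect solve times.
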